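\documentclass{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}
\title{Order doubling by Krylov recycling and the deterministic complexity of stiff semilinear parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recycling a Krylov subspace over substeps saves matrix-vector products in an exponential integrator. We determine how much can be saved in the worst case. We study systems $u'=Lu+F(t,u)$ of arbitrary dimension on a unit time interval. The initial data are bounded, $F$ is bounded together with its derivatives up to order $r$, and the numerical range of $-L$ lies in a parabolic region of length $\Lambda$. For deterministic algorithms, the number of products with $L$ and evaluations of $F$ needed to find the final state within a small tolerance $\varepsilon$ is of exact order $\sqrt{\Lambda}\,\varepsilon^{-1/(4r)}+\varepsilon^{-1/r}$. For the whole trajectory the first term becomes $\sqrt{\Lambda}\,\varepsilon^{-1/(2r+2)}$. The usual estimates for methods of order $r$ give $\sqrt{\Lambda}\,\varepsilon^{-1/(2r)}$. The upper bounds are attained by an explicit scheme that builds one Krylov subspace per step and passes the moments of its defect to the next step. With $N$ steps of $N$ substeps each, its final error is $O(N^{-2r})$ uniformly in $\Lambda$, with the Krylov error included. The lower bounds hold already for symmetric $L$ and allow any reuse of earlier products.
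\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Discretising an advection-diffusion-reaction equation in space leads to a large stiff system
\begin{equation}
u'=Lu+F(t,u),\qquad u(0)=u_0\in\R^d,\qquad t\in[0,1].
\label{ode}
\end{equation}
Exponential integrators \cite{HO} advance \eqref{ode} by means of the functions $\varphi_k(z)=\sum_{j\ge0}z^j/(j+k)!$ of the matrix $L$. Their action on a vector $w$ is commonly approximated in the Krylov subspace
\[
\mathcal K_m(L,w)=\operatorname{span}\{w,Lw,\dots,L^{m-1}w\}.
\]
If $L$ is symmetric with spectrum in $[-\Lambda,0]$, a step of length $h$ calls for $m$ of order $\sqrt{h\Lambda}$, up to logarithms \cite{HL}. Stabilised explicit Runge--Kutta methods obey the same square root law \cite{VHS,Abdulle}. A method of order $r$ takes about $\varepsilon^{-1/r}$ steps to reach accuracy $\varepsilon$. For large $\Lambda$ it therefore uses about
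\begin{equation}
\sqrt{\Lambda}\,\varepsilon^{-1/(2r)}
\label{usual}
\end{equation}
products with $L$.

Lord and Stone \cite{LS} proposed to lower this cost by keeping one subspace for $S$ substeps. Assuming the Krylov error to be negligible, they showed that this reduces the leading local error of the first order scheme ETD1, and they combined two substeps into a second order corrector. They suggested that more substeps might give higher orders, and their experiments indicated that there is a best $S$. Behind both points lies one question: how much can recycling save, when all earlier products may be reused in any way? We answer it, up to constant factors, for the following class.

\begin{assumption}
\label{ass}
An integer $r\ge1$ and numbers $b\ge0$, $B>0$ are fixed, and $\Lambda\ge1$. The dimension $d$ is arbitrary. The numerical range of the real matrix $A=-L$ lies in
\[
\Omega=\{x+iy:\ 0\le x\le\Lambda,\ y^2\le b^2(1+x)\}.
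\]
Moreover $\|u_0\|\le B$ and $F\in C^r([0,1]\times\R^d;\R^d)$, and the derivatives of $F$ in $(t,u)$ of orders $0,\dots,r$ have norm at most $B$.
\end{assumption}

Here $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on multilinear maps. The condition on $L$ holds if the symmetric part $A_s$ of $A$ has spectrum in $[0,\Lambda]$ and $\|(A-A_s)x\|^2\le b^2x^\top(I+A_s)x$, which is the usual relation between advection and diffusion. Nothing is assumed about derivatives of $u$. Throughout, $c$ and $C$ are positive constants depending only on $r,b,B$, and $\asymp$ means equality up to such constants.

An \emph{algorithm} is any deterministic procedure that knows $d$, $u_0$ and the parameters of the class, and asks adaptively for products $Lx$ or $L^\top x$ and for values $F(t,x)$. Its \emph{cost} is the largest number of such requests over the class. Other arithmetic is exact and is not counted. Our main result, Theorem~\ref{thm:main}, states that for all $\Lambda\ge1$ and $\varepsilon\le c$ the least cost of accuracy $\varepsilon$ is
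\begin{align*}
&\asymp\sqrt{\Lambda}\,\varepsilon^{-1/(4r)}+\varepsilon^{-1/r}&&\text{for the final state }u(1),\\
&\asymp\sqrt{\Lambda}\,\varepsilon^{-1/(2r+2)}+\varepsilon^{-1/r}&&\text{for the trajectory in the maximum norm.}
\end{align*}
Thus the exponent in \eqref{usual} can be halved, and no algorithm can reduce it further. The upper bounds come from a recycling scheme with $N$ steps of $S$ substeps. It uses $O(\sqrt{\Lambda N}+N)$ products and has final error $O(N^{-2r}+(NS)^{-r})$.

Several earlier lines of work are related. Exponential-Krylov methods \cite{TS} also use one subspace per step and are built on classical order conditions. Li and Thomas \cite{LT} reuse a Lanczos run to adapt a stabilised polynomial to the spectrum. For nonstiff equations the complexity $\varepsilon^{-1/r}$ is classical, and Kacewicz \cite{Kac} showed that integrals of the right-hand side give one more order. Lower bounds on the products needed for one linear system go back to \cite{NY}, and randomised algorithms are treated in \cite{DEM,Shamir}. We know of no earlier matching bounds in both $\Lambda$ and $\varepsilon$ for the class considered here.

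Our scheme also draws on known ideas. Its predictor is of exponential Adams type \cite{HOadams} and is evaluated with one subspace as in \cite{NW}. Graded steps for rough data are used in \cite{LM}. Order doubling by duality is familiar from Galerkin timestepping \cite{EJT}, and the use of a fixed error reduction per step from incomplete iteration \cite{DDE}. The way the corrector carries an error forward resembles sigma-delta quantisation \cite{DD}. Here it gives Galerkin-type orthogonality to an explicit method with inexact Krylov steps, and this is why the cost has no logarithmic factor.

Section~\ref{sec:krylov} bounds the Krylov residual of one step. Section~\ref{sec:scheme} defines the scheme and estimates its global error. Section~\ref{sec:lower} proves the lower bound on products, and Section~\ref{sec:cost} combines the two. Regularity estimates are proved in \ref{app}.

\section{The Krylov approximation of a single step}
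\label{sec:krylov}

For a step length $0<h\le1$ we use the mutually dual norms
\[
\|x\|_\pm=\|(I+hA_s)^{\pm1/2}x\|,\qquad \|x\|_-\le\|x\|\le\|x\|_+ .
\]
By the theorem of Crouzeix and Palencia \cite{CP},
\begin{equation}
\|g(A)\|\le(1+\sqrt2)\max_\Omega|g|
\label{CP}
\end{equation}
for every entire function $g$. Since $|z|\le C(1+\re z)$ on $\Omega$, this gives $\|A^je^{-tA}\|\le Ct^{-j}$ for $0<t\le1$ and $0\le j\le r+1$. Now $\|x\|_+^2\le\|x\|^2+h\|Ax\|\|x\|$, and the same facts hold for $A^\top$. Using duality for the second estimate, we obtain
\begin{equation}
\begin{split}
\|A^je^{-tA}x\|_+&\le Ct^{-j}\big(1+\sqrt{h/t}\,\big)\|x\|,\\
\|A^je^{-tA}x\|&\le Ct^{-j}\big(1+\sqrt{h/t}\,\big)\|x\|_- .
\end{split}
\label{smooth}
\end{equation}

Put $p=r+1$, and let $\PP_k$ be the space of $\R^d$-valued polynomials of degree at most $k$. Consider $y'=Ly+q$ on $[0,h]$ with $q\in\PP_p$. The derivatives of $y$ at $0$ are
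\[
w_0=y(0),\qquad w_{j+1}=Lw_j+q^{(j)}(0),\quad 0\le j\le p.
\]
Write $w=w_{p+1}$. The Arnoldi algorithm gives an orthonormal basis $V_m$ of $\mathcal K_m(L,w)$, together with $LV_m$ and $H_m=V_m^\top LV_m$. If the subspace has dimension less than $m$, then $V_m$ has fewer columns. We approximate $y$ on the whole step by
\begin{equation}
U(t)=\sum_{j=0}^p\frac{t^j}{j!}w_j+t^{p+1}V_m\varphi_{p+1}(tH_m)V_m^\top w .
\label{step}
\end{equation}
With $p=0$ this formula would be the Krylov form of ETD1. Differentiation shows that the residual is
\begin{equation}
\rho:=U'-LU-q=t^{p+1}(V_mH_m-LV_m)\varphi_{p+1}(tH_m)V_m^\top w .
\label{res}
\end{equation}
So at most $m+p+1$ products determine $U$ and $\rho$ at every time in the step.

To estimate $\rho$ we use a classical polynomial of Fej\'er type.

\begin{lemma}
\label{lem:Q}
Let $\ell$ be odd with $3\le\ell\le3\sqrt\Lambda$, and put $\mu=h\Lambda/\ell^2$. There is a polynomial $Q$ of degree $(\ell-1)/2$ such that
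\[
|Q(z)|\le C,\quad |hz||Q(z)|^2\le C\mu\quad(z\in\Omega),\qquad
|Q(-s/h)|\ge c/\mu\quad(\re s=1).
\]
\end{lemma}

\begin{proof}
Let $\Lambda'=4\max_\Omega|z|\asymp\Lambda$, and define $Q$ by
\[
Q(\Lambda'\sin^2\theta)=\frac{\sin\ell\theta}{\ell\sin\theta}.
\]
For $z=x+iy\in\Omega$ we have $2|\im\sqrt z|^2=|z|-x\le\min(|y|,y^2/(2x))\le C$. The function $\arcsin$ is Lipschitz on the disc of radius $1/2$ and real on its real diameter. Hence $\theta=\arcsin\sqrt{z/\Lambda'}$ satisfies $\ell|\im\theta|\le C\ell/\sqrt\Lambda\le C$. Both $|Q(z)|$ and $|\sin\ell\theta|$ are at most $e^{\ell|\im\theta|}$, which proves the first two bounds.

We have $Q(0)=1$, and the zeros $z_j=\Lambda'\sin^2(j\pi/\ell)$, $1\le j\le(\ell-1)/2$, are positive. Therefore $|Q(-s/h)|=\prod_j|1+s/(hz_j)|\ge1/(hz_1)\ge c/\mu$.
\end{proof}

For a function $v$ on the step, let $\dist(v)=\min_{P\in\PP_p}\max_t\|v(t)-P(t)\|$.

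\begin{lemma}
\label{lem:krylov}
Let $\ell,\mu$ be as in Lemma~\ref{lem:Q} and let $m\ge(p+1)\ell$. There is $\mu_0\in(0,1]$, depending only on $r$ and $b$, such that $\mu\le\mu_0$ implies
\[
h\max_{[0,h]}\|\rho\|_-\le C\mu^2\dist(U).
\]
\end{lemma}

\begin{proof}
We use the variable $\theta=t/h$, with a dot for $d/d\theta$. Let $\Pi$ be the $L^2(0,1)$ projection onto $\PP_p$. Put $\delta=\dist(y)$, and let $\tilde y$ be $y$ minus its best approximation. The function $\tilde q=\dot{\tilde y}+hA\tilde y$ lies in $\PP_p$, so
\[
\tilde q=\Pi\dot{\tilde y}+hA\,\Pi\tilde y .
\]
The coefficients of $\Pi\tilde y$ have norm at most $C\delta$. After integration by parts, so do those of $\Pi\dot{\tilde y}$. The vector $\tilde w=h^{p+1}w$ is the derivative of order $p+1$ of $\tilde y$ at $0$. Differentiating $\dot{\tilde y}=-hA\tilde y+\tilde q$ repeatedly gives
\[
\tilde w=\sum_{j=0}^{p+1}(hA)^jv_j,\qquad\|v_j\|\le C\delta .
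\]
Let $\re s=1$ and $R(z)=(Q(z)/Q(-s/h))^{2p+2}$. Lemma~\ref{lem:Q} and \eqref{CP} yield
\begin{equation}
\|R(A)\tilde w\|\le C\mu^{2p+2}\delta\le C\mu^2\delta .
\label{Rw}
\end{equation}

On $\mathbb C^d$ consider the form $a(x,v)=v^*(s+hA)x$ and the norm given by $|x|_s^2=|s|\|x\|^2+\|x\|_+^2$. We have $\re a(x,x)=\|x\|_+^2$, and the shape of $\Omega$ gives $h|\im x^*Ax|\le b\|x\|_+^2$. It follows that
\begin{equation}
|a(x,x)|\ge c|x|_s^2,\qquad |a(x,v)|\le C|x|_s|v|_s .
\label{form}
\end{equation}
The Galerkin approximation of $x=(s+hA)^{-1}\tilde w$ in the complex span of $V_m$ is $x_m=V_m(s-hH_m)^{-1}V_m^\top\tilde w$. That span contains $x-R(A)x$, because $(1-R(z))/(s+hz)$ is a polynomial of degree less than $m$. C\'ea's lemma and then the first part of \eqref{form} give
\[
|x_m-x|_s\le C|R(A)x|_s\le C|s|^{-1/2}\|R(A)\tilde w\|.
\]
Since $|v|_s\le C|s|^{1/2}\|v\|_+$, the second part of \eqref{form} and \eqref{Rw} imply
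\[
\|(s+hA)(x_m-x)\|_-\le C\mu^2\delta .
\]

Formula \eqref{res} defines $\rho$ for all $\theta\ge0$, with at most polynomial growth since $\|e^{tH_m}\|\le1$. The Laplace transform of $h\rho$ in $\theta$ is $s^{-p-1}(s+hA)(x_m-x)$. Inverting it along $\re s=1$ gives $h\|\rho\|_-\le C\mu^2\delta$ on the step.

Finally $U(t)-y(t)=\int_0^te^{-(t-t')A}\rho(t')\,dt'$ has norm at most $C\mu^2\delta$ by \eqref{smooth}. Hence $\delta\le\dist(U)+C\mu^2\delta$, and $\delta\le2\dist(U)$ if $\mu_0$ is small.
\end{proof}

\section{Recycling the subspace to form a corrector}
\label{sec:scheme}

We take $N$ steps $I_n=[t_n,t_{n+1}]$, $0\le n<N$, graded towards both ends of $[0,1]$. Their lengths are
\[
h_n=\nu_n^{2r}\Big/\sum_{j=0}^{N-1}\nu_j^{2r}\asymp\frac{\nu_n^{2r}}{N^{2r+1}},\qquad\nu_n=\min(n+1,N-n).
\]
Neighbouring steps have comparable lengths, and
\begin{equation}
\sum_nh_n\nu_n^{-k}\le CN^{-k}\quad(0\le k\le2r),\qquad
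t_n-t_j\ge c(n-j)h_j\quad(j<n).
\label{mesh}
\end{equation}
The second bound holds because $\nu_i\ge\nu_j/2$ for $j\le i\le(j+n)/2$.

Let $\Pi_n$ be the $L^2(I_n)$ projection onto $\PP_p$, whose values we regard as polynomials on $\R$. Divide each step into $S$ equal substeps. Let $\mathcal I$ denote interpolation of degree $r-1$ at the $r$ Gauss points of each substep.

The scheme carries a predictor $\hat F_n\in\PP_p$ and a corrector $c_n\in\PP_p$. It starts from $U(0)=u_0$ and $\hat F_0=c_0=0$. Step $n$ has three parts.

\begin{enumerate}
\item \emph{Krylov step.} Define $U$ on $I_n$ by \eqref{step}, shifted to $t_n$, with initial value $U(t_n)$ and forcing $q=\hat F_n+c_n$. Call the residual $\rho_n$.
\item \emph{Recycled substeps.} On $I_n$ set
\[
\bar U=\Pi_nU,\qquad G=\mathcal I\,[F(\cdot,\bar U)],\qquad D_n=\hat F_n+\rho_n-G .
\]
\item \emph{Update.} If $n<N-1$, set $\hat F_{n+1}=\Pi_nG$ and define $c_{n+1}\in\PP_p$ by
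\begin{equation}
\int_{I_{n+1}}t^jc_{n+1}(t)\,dt=-\int_{I_n}t^jD_n(t)\,dt,\qquad0\le j\le p .
\label{corr}
\end{equation}
\end{enumerate}

The scheme is explicit. The moments of $U$ and $\rho_n$ require only functions of the small matrix $H_m$. Each step therefore uses at most $m+p+1$ products with $L$ and $rS$ values of $F$.

To see the effect of the corrector, let $a_n$ equal $D_n$ on $I_n$, $c_{n+1}$ on $I_{n+1}$ (if $n<N-1$), and zero elsewhere. The continuous function $U$ satisfies
\begin{equation}
U'=LU+G+\sum_{n=0}^{N-1}a_n
\label{atoms}
\end{equation}
almost everywhere. By \eqref{corr}, every $a_n$ except the last is orthogonal to $\PP_p$. Thus the prediction error and the Krylov residual of one step are cancelled, in their first moments, during the next.

\subsection{The global error of the corrected scheme}

From now on the norms $\|\cdot\|_\pm$ attached to step $n$ are taken with $h=h_n$. Let $I_n^*$ be the union of $I_n$ and its neighbours. Put $f(t)=F(t,u(t))$ and $J(t)=F_u(t,u(t))$. For a unit vector $z$, let $Z$ solve the adjoint problem
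\[
-Z'=L^\top Z+J^\top Z,\qquad Z(1)=z .
\]
The following lemma concerns only exact solutions and is proved in \ref{app}.

\begin{lemma}
\label{lem:approx}
Under Assumption~\ref{ass} the following hold for every $n$.
\begin{enumerate}
\item[(a)] If $\nu_n\ge2$, then $\|u^{(j)}\|+\|f^{(j)}\|\le C(\nu_nh_n)^{-j}$ on $I_n$ for $0\le j\le r$.
\item[(b)] In the maximum norm on $I_n^*$, the distances of $u$, $f$ and $J^\top Z$ from $\PP_p$ are at most $C\nu_n^{-r-1}$, $C\nu_n^{-r}$ and $C\nu_n^{1-r}$ respectively.
\item[(c)] Some $P\in\PP_p$ satisfies $\int_{I_n^*}\|Z-P\|_+\,dt\le Ch_n\nu_n^{-r}$. If $\nu_n\le2$ one may take $P=0$.
\end{enumerate}
\end{lemma}

Write $\epsilon_*=N^{-2r}+(NS)^{-r}$. By (a), $\|\mathcal If-f\|\le C(\nu_nS)^{-r}$ on $I_n$ when $\nu_n\ge2$. On the two end steps this error is bounded, and those steps have length $O(N^{-2r-1})$. With \eqref{mesh} we get
\begin{equation}
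\max_{I_n}\|\mathcal If-f\|\le C\nu_n^{-r},\qquad\int_0^1\|\mathcal If-f\|\,dt\le C\epsilon_* .
\label{quad}
\end{equation}

Define
\[
e=U-u,\qquad E_n=\max_{[0,t_{n+1}]}\|e\|,\qquad\alpha_n=h_n\sup_t\|a_n(t)\|_- .
\]
The operators $\Pi_n$ and $\mathcal I$ are bounded in the maximum norm, and $F$ is Lipschitz. So on $I_n$ Lemma~\ref{lem:approx}(b) gives
\begin{equation}
\|\bar U-u\|+\|\bar U-U\|+\|G-\mathcal If\|\le C(E_n+\nu_n^{-r-1}).
\label{bar}
\end{equation}

\begin{lemma}
\label{lem:defect}
Let $\gamma\ge3$, $N\ge\gamma^2$ and $m\ge(p+1)\gamma(1+\sqrt{\Lambda/N})$. If $\gamma$ exceeds a constant depending only on $r$ and $b$, then
\[
\alpha_n\le Ch_n\big(\nu_n^{-r}+(1+\gamma^{-4}\nu_n)E_n\big),
\]
with $C$ independent of $\gamma$.
\end{lemma}

\begin{proof}
After scaling, \eqref{corr} is a linear system with scalar coefficients and uniformly bounded inverse. Hence $\alpha_n\le Ch_n\sup_{I_n}\|D_n\|_-$.

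Let $P$ approximate $f$ on $I_n^*$ as in Lemma~\ref{lem:approx}(b). For $n\ge1$ we have $\hat F_n-P=\Pi_{n-1}(G-P)$, and extrapolation of polynomials from $I_{n-1}$ to $I_n$ is bounded. By \eqref{quad} and \eqref{bar},
\[
\sup_{I_n}\|\hat F_n-G\|\le C(\nu_n^{-r}+E_n).
\]
This also holds for $n=0$, since $G$ is bounded and $\nu_0=1$.

It remains to bound $\rho_n$. Let $\ell$ be the least odd integer not below $\max(3,\gamma\sqrt{\Lambda/N})$. Then $\ell\le3\sqrt\Lambda$ and $m\ge(p+1)\ell$. Moreover
\[
\mu=h_n\Lambda/\ell^2\le C\gamma^{-2}(\nu_n/N)^{2r},
\]
so $\mu\le\mu_0$ for large $\gamma$. Since $4r\ge2r+1$, we also have $\mu^2\le C\gamma^{-4}\nu_nh_n$. Lemma~\ref{lem:krylov} and \eqref{bar} now give
\[
h_n\max_{I_n}\|\rho_n\|_-\le C\gamma^{-4}\nu_nh_n(E_n+\nu_n^{-r-1}).
\]
Combining the two estimates proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass} there is $C_*$, depending only on $r,b,B$, such that for all $N\ge C_*$, $S\ge1$ and $m\ge C_*(1+\sqrt{\Lambda/N})$,
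\begin{align}
\max_{0\le t\le1}\|U(t)-u(t)\|&\le C\big(N^{-r-1}+(NS)^{-r}\big),\label{uniform}\\
\|U(1)-u(1)\|&\le C\big(N^{-2r}+(NS)^{-r}\big).\label{final}
\end{align}
\end{theorem}

\begin{proof}
\emph{The uniform bound.} By \eqref{atoms},
\[
e(t)=\int_0^te^{-(t-s)A}\Big(G-f+\sum_ja_j\Big)(s)\,ds .
\]
Let $t\in I_n$. Only $a_j$ with $j\le n$ contribute. For $j\ge n-2$ the contribution is at most $C\alpha_j$ by \eqref{smooth}. For $j\le n-3$, \eqref{mesh} gives $t-s\ge c(n-j)h_j$ on the support of $a_j$. By orthogonality we may subtract from $e^{-(t-s)A}$ its linear Taylor polynomial in $s$ at $t_j$. Then \eqref{smooth} bounds the contribution by $C\alpha_j(n-j)^{-2}$.

Summing over $j$, and estimating $G-f$ by \eqref{mesh}, \eqref{quad} and \eqref{bar}, we find
\[
E_n\le C\max_{j\le n}\alpha_j+C\sum_{j\le n}h_jE_j+C(N^{-r-1}+\epsilon_*).
\]
Lemma~\ref{lem:defect} gives $\alpha_j\le CN^{-r-1}+C(N^{-1}+\gamma^{-4})E_j$. Since $N\ge\gamma^2$,
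\[
E_n\le C\gamma^{-2}E_n+C\sum_{j<n}h_jE_j+C\big(N^{-r-1}+(NS)^{-r}\big).
\]
Fix $\gamma$ so large that the first term can be absorbed. This determines $C_*$. The discrete Gronwall inequality gives \eqref{uniform}.

\emph{The final bound.} For $r=1$ this is contained in \eqref{uniform}, so let $r\ge2$. Put $E=E_{N-1}$. By \eqref{uniform} and \eqref{mesh},
\begin{equation}
E\le CN^{-r},\qquad\sum_nh_n\big(\nu_n^{-2r}+\nu_n^{1-r}E\big)\le C\epsilon_* .
\label{sum}
\end{equation}
In particular \eqref{bar} gives $\|\bar U-u\|\le C\nu_n^{-r}$ on $I_n$. Let $\bar f=F(\cdot,\bar U)$. Integrating $(Z^\top e)'$ over $[0,1]$ yields
\[
\begin{split}
z^\top e(1)={}&\sum_n\int Z^\top a_n+\int(J^\top Z)^\top(\bar U-U)\\
&+\int Z^\top\big(\bar f-f-J(\bar U-u)\big)+\int Z^\top(G-\bar f).
\end{split}
\]
We show that each of the four terms is $O(\epsilon_*)$.

In the first, subtract from $Z$ the polynomial of Lemma~\ref{lem:approx}(c). For $n=N-1$ this polynomial is zero, so no orthogonality is needed. We get $|\int Z^\top a_n|\le C\alpha_n\nu_n^{-r}$, and Lemma~\ref{lem:defect} and \eqref{sum} apply.

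In the second, $\bar U-U$ is orthogonal to $\PP_p$ on $I_n$. By Lemma~\ref{lem:approx}(b) and \eqref{bar}, that step contributes at most $Ch_n\nu_n^{1-r}(E+\nu_n^{-r-1})$. Again \eqref{sum} applies.

Gronwall's inequality gives $\|Z\|\le C$. So the third integrand is at most $C\|\bar U-u\|^2\le C\nu_n^{-2r}$ on $I_n$, and \eqref{sum} applies once more.

For the fourth, let $\nu_n\ge2$ and let $P$ be the Taylor polynomial of $u$ of degree $r-1$ at $t_n$. Then $\|\bar U-P\|\le C\nu_n^{-r}$ on $I_n$. Markov's inequality for $\bar U-P$ and Lemma~\ref{lem:approx}(a) give $\|\bar U^{(j)}\|\le C(\nu_nh_n)^{-j}$ for $j\le r$. By the chain rule, $\|\bar f^{(r)}\|\le C(\nu_nh_n)^{-r}$. As $G=\mathcal I\bar f$, the argument for \eqref{quad} shows that $\int_0^1\|G-\bar f\|\le C\epsilon_*$.

Since $z$ was an arbitrary unit vector, \eqref{final} follows.
\end{proof}

\section{The limits of recycling}
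\label{sec:lower}

The scheme discards its subspace after each step. A general algorithm can keep all of them, and it can multiply combinations of vectors from different steps. It is therefore not enough to add up lower bounds for single steps. We first bound what such mixing can achieve for $N$ quadratic forms, and then encode these forms in \eqref{ode}.

\subsection{Sharing products between many vectors}

The next proof uses a resisting oracle as in \cite{NY}. Progress is measured by the degree of a determinant, which one product can raise by at most one. We write $e_j$ for the coordinate vectors.

\begin{lemma}
\label{lem:trace}
Let $N,k\ge1$ be integers, $\kappa>0$ and $d_0=N(k+1)+k$. Suppose a deterministic procedure asks for at most $k$ products with a symmetric matrix of order $d_0$. Then there are symmetric matrices $M_0,M_1$ with spectra in $[0,\kappa+1]$ that give it the same answers and satisfy
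\[
\sum_{j=1}^Ne_j^\top\big[(I+M_0)^{-1}-(I+M_1)^{-1}\big]e_j\ge\frac N{32}\exp\Big(-\frac{4k}{N\sqrt\kappa}\Big).
\]
\end{lemma}

\begin{proof}
\emph{A spectral measure.} Let $x(\zeta)=\frac\kappa4(2-\zeta-\zeta^{-1})$, which maps the unit circle onto $[0,\kappa]$. Choose $a=e^{-g}\in(0,1)$ with $x(a)=-1$. Then $g^2\le2\cosh g-2=4/\kappa$. Let $\omega$ be the image under $x(\cdot)$ of the Poisson measure of the unit disc at $a$.

If $\pi$ is a scalar polynomial of degree at most $k$ with $\pi(-1)=1$, then $\log|\zeta^k\pi(x(\zeta))|$ is subharmonic. On the unit circle we also have $1+x=|1-a\zeta|^2/(1-a)^2$. Hence
\begin{equation}
\int\log|\pi|\,d\omega\ge-\frac{2k}{\sqrt\kappa},\qquad
\int\log(1+x)\,d\omega=2\log(1+a)\le\log4 .
\label{logs}
\end{equation}
Take the Gauss rule with $k+1$ nodes for the measure $(1+x)^{-2}d\omega$, and multiply its weights by $(1+x)^2$. This gives a measure $\omega'$ on $[0,\kappa]$ with
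\begin{equation}
\int\frac{\pi\,d\omega'}{(1+x)^2}=\int\frac{\pi\,d\omega}{(1+x)^2}\qquad\text{whenever }\deg\pi\le2k .
\label{gauss}
\end{equation}
In particular $\omega'$ has mass one.

The space $\mathcal H=L^2(\omega';\R^N)\oplus\R^k$ has dimension $d_0$. We identify its first summand with the $\R^N$-valued polynomials of degree at most $k$. Let $\mathcal M$ act as multiplication by $x$ on $L^2(\omega';\R^N)$ and as zero on $\R^k$.

\emph{The oracle.} We construct an isometry $\mathcal O:\mathcal H\to\R^{d_0}$ while the procedure runs. After $i$ requests it is defined on $W_i\oplus K_i$, where $W_i$ consists of polynomials of degree at most $i$ and $K_i\subset\R^k$ has dimension at most $i$. Initially $K_0=\{0\}$, $W_0$ is the space of constants, and the standard basis of $W_0$ is mapped to $e_1,\dots,e_N$.

Let $v$ be request $i+1$. If $v$ has a nonzero component orthogonal to the current range, extend $\mathcal O$ by mapping a unit vector of $\R^k\ominus K_i$ to that component, normalised. In either case we now have $v=\mathcal O(q,\xi)$ with $q\in W_i$. Put
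\[
W_{i+1}=W_i+\operatorname{span}\{xq\},
\]
extend $\mathcal O$ isometrically to this space, and answer $\mathcal O(xq,0)$. We may assume that exactly $k$ requests are made. At the end, extend $\mathcal O$ to all of $\mathcal H$. The matrix $M_0=\mathcal O\mathcal M\mathcal O^{-1}$ is consistent with every answer. So is $M_1=M_0+P$, where $P$ is the orthogonal projector onto the orthogonal complement of the requested vectors.

\emph{The determinant.} Every $N\times N$ polynomial matrix with columns in $W_i$ has a determinant of degree at most $i$. This is clear for $i=0$. For the induction step, write each column as an element of $W_i$ plus a scalar multiple of $xq$, and expand by multilinearity. Terms containing $xq$ twice vanish. Each remaining term is a determinant with columns in $W_i$, possibly multiplied by $x$.

Let $Y=(I+M_0)^{-1}$. Each $(I-P)Ye_j$ is a combination of requested vectors. Let $X_j$ be the polynomial part of its preimage under $\mathcal O$, so that $X_j$ and $xX_j$ lie in $W_k$. The matrix
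\[
R(x)=I-(1+x)[X_1(x),\dots,X_N(x)]
\]
has columns in $W_k$, and $R(-1)=I$. Thus \eqref{logs} applies to $\pi=\det R$. We discard the components in $\R^k$, and then use \eqref{gauss}, the inequality $\|R\|_F^2\ge N|\det R|^{2/N}$, Jensen's inequality and \eqref{logs}. This gives
\[
\begin{split}
\sum_{j=1}^N\|PYe_j\|^2&\ge\int\frac{\|R\|_F^2}{(1+x)^2}\,d\omega'
\ge N\int\frac{|\det R|^{2/N}}{(1+x)^2}\,d\omega\\
&\ge\frac N{16}\exp\Big(-\frac{4k}{N\sqrt\kappa}\Big).
\end{split}
\]
Finally $0\preceq Y\preceq I$, so the Woodbury identity gives
\[
Y-(I+M_1)^{-1}=YP(I+PYP)^{-1}PY\succeq\tfrac12YPY .
\]
The lemma follows.
\end{proof}

\subsection{A hard semilinear system}

We excite $e_1,\dots,e_N$ in successive time windows and measure each response in its own window. The pulses are chosen so that different windows interact only weakly.

\begin{lemma}
\label{lem:pulse}
For every $K>2$ there are $T\ge1$ and $\phi,\beta\in C_c^\infty(0,T)$ with the following property. Put $\phi_j(s)=\phi(s-(j-1)T)$ and $\beta_j(s)=\beta(s-(j-1)T)$. For any $N$ and any symmetric $M\succeq0$ of order at least $N$, let
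\[
X'=-MX+\sum_{j=1}^N\phi_je_j,\quad X(0)=0,\qquad
\Phi(M)=\int_0^{NT}\sum_{j=1}^N\beta_j\,e_j^\top X\,ds .
\]
Then
\[
\Big|\Phi(M)-K\sum_{j=1}^Ne_j^\top(I+M)^{-1}e_j\Big|\le\tfrac72N .
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(1,K+1)$ with $0\le\chi\le1$ and $\chi=1$ on $[2,K]$. Let $\phi$ be $e^s\chi(s)$ minus a bump in $(K+1,K+2)$. Let $\beta$ be $e^{-s}\chi(s)$ minus a bump in $(0,1)$. Choose the bumps so that $\int\phi=\int\beta=0$, and let $T\ge2(K+2)$. Variation of constants gives
\[
\Phi(M)=\sum_{j\le l}e_l^\top\psi_{l-j}(M)e_j,\qquad
\psi_i(\lambda)=\iint_{s<t}\beta(t-iT)\phi(s)e^{-\lambda(t-s)}\,ds\,dt .
\]
Because $s<t$, neither bump contributes to $\psi_0$. Therefore
\[
\psi_0(\lambda)=\int_0^\infty e^{-(1+\lambda)v}\int\chi(s)\chi(s+v)\,ds\,dv .
\]
The inner integral lies between $K-2-v$ and $K$. Hence $|\psi_0(\lambda)-K/(1+\lambda)|\le3$ for all $\lambda\ge0$.

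For $i\ge1$ we integrate by parts once in $s$ and once in $t$. The primitives of $\phi$ and $\beta$ are supported in $[0,K+2]$, so $t-s\ge iT/2$ in the resulting integral. Thus
\[
|\psi_i(\lambda)|\le C_K\lambda^2e^{-\lambda iT/2}\le C_K'(iT)^{-2},
\]
with constants independent of $T$. Choose $T$ so that $\sum_{i\ge1}\sup_{\lambda\ge0}|\psi_i|\le1/2$. The spectral theorem completes the proof.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is $c>0$, depending only on $r$ and $B$, such that the following holds for all integers $1\le k\le c\Lambda$. Every deterministic algorithm using at most $k$ products has, on the class of Assumption~\ref{ass}, worst-case error at least
\[
c\,(1+k^2/\Lambda)^{-2r}\ \text{ at }t=1,\qquad
c\,(1+k^2/\Lambda)^{-r-1}\ \text{ in the maximum norm}.
\]
This remains true if $L$ is symmetric, $u_0=0$, and $F$ is known to the algorithm in full.
\end{theorem}

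\begin{proof}
Apply Lemma~\ref{lem:pulse} with $K=256e^4$, and suppose $1\le k\le\Lambda/(4T)$. Set
\[
N=\lceil2Tk^2/\Lambda\rceil,\qquad\tau=\frac1{NT},\qquad\kappa=\frac{\Lambda\tau}2 .
\]
Then $N\le\Lambda/(8T)+\Lambda/(4T)$, so $\kappa\ge1$ and $\kappa+1\le\Lambda\tau$. Also $k\le N\sqrt\kappa$.

Let $d_0$ be as in Lemma~\ref{lem:trace}, and choose $\xi\in C_c^\infty(\R)$ with $\xi(v)=v$ for $|v|\le1$. For $u=(x,y)\in\R^{d_0}\times\R$ take $u_0=0$, $L=-(M/\tau)\oplus0$ and
\[
F(t,x,y)=\eta\tau^r\sum_{j=1}^N\Big(\phi_j(t/\tau)\,e_j,\ \beta_j(t/\tau)\,\xi(e_j^\top x/\tau)\Big).
\]
At most one summand is active at any time. So derivatives of $F$ of order $i\le r$ are bounded by $C\eta\tau^{r-i}$. For a small constant $\eta>0$, Assumption~\ref{ass} therefore holds whenever $M$ is symmetric with spectrum in $[0,\kappa+1]$.

We also require $\eta\max|\phi|\le1$. Then $\|x(t)\|\le\tau^r\le\tau$, and $\xi$ acts as the identity along the solution. Rescaling time gives $x(t)=\eta\tau^{r+1}X(t/\tau)$ and
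\begin{equation}
y(1)=\eta\tau^{r-1}\int_0^1\sum_j\beta_j(t/\tau)\,e_j^\top x(t)\,dt=\eta^2\tau^{2r+1}\Phi(M).
\label{readout}
\end{equation}

The function $F$ does not depend on $M$, and a product with $L$ is simulated by one product with $M$. Lemma~\ref{lem:trace} thus supplies $M_0,M_1$ for which the algorithm returns the same output. By Lemma~\ref{lem:pulse},
\[
\Phi(M_0)-\Phi(M_1)\ge\frac{KN}{32e^4}-7N=N .
\]
The two values of $y(1)$ therefore differ by at least $\eta^2\tau^{2r}/T$. By the first equality in \eqref{readout}, the two trajectories $x$ differ by at least $c\tau^{r+1}$ in the maximum norm. In each case the common output misses one of the two solutions by at least half the difference. Since $1/\tau\le C(1+k^2/\Lambda)$, the theorem follows.
\end{proof}

\section{The optimal cost and the number of substeps}
\label{sec:cost}

\begin{theorem}
\label{thm:main}
There is $\varepsilon_0>0$, depending only on $r,b,B$, such that the following holds for all $\Lambda\ge1$ and $0<\varepsilon\le\varepsilon_0$. The least cost of a deterministic algorithm with error at most $\varepsilon$ on the class of Assumption~\ref{ass} is
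\[
\asymp\sqrt\Lambda\,\varepsilon^{-1/(2\alpha)}+\varepsilon^{-1/r},
\]
where $\alpha=2r$ for the error at $t=1$, and $\alpha=r+1$ for the maximum error on $[0,1]$. The scheme of Section~\ref{sec:scheme} attains this bound with
\[
N\asymp\varepsilon^{-1/\alpha},\qquad S=\lceil N^{\alpha/r-1}\rceil,\qquad m\asymp1+\sqrt{\Lambda/N}.
\]
\end{theorem}

\begin{proof}
With this $S$ we have $(NS)^{-r}\le N^{-\alpha}$. Theorem~\ref{thm:upper} gives an error of at most $CN^{-\alpha}$, which is at most $\varepsilon$ for a suitable $N\asymp\varepsilon^{-1/\alpha}$. The cost is at most
\[
N(m+p+1)+rNS\le C\big(\sqrt{\Lambda N}+N^{\alpha/r}\big),
\]
which is the stated upper bound.

Conversely, suppose an algorithm has cost at most $k\ge1$ and error at most $\varepsilon$. We first use the classical argument for quadrature. Run the algorithm with $d=1$, $L=0$, $u_0=0$ and $F=0$. At least $k$ of $2k$ equal subintervals of $[0,1]$ contain no sample time in their interior. Placing a smooth bump of height $ck^{-r}$ in each of them gives an admissible $F(t)$ with the same samples and $u(1)\ge ck^{-r}$. Hence $k\ge c\varepsilon^{-1/r}$.

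If $k$ is in the range of Theorem~\ref{thm:lower}, then $1+k^2/\Lambda\ge c\varepsilon^{-1/\alpha}$. For small $\varepsilon_0$ this gives $k^2\ge c\Lambda\varepsilon^{-1/\alpha}$. Otherwise $k>c\Lambda$, and then $k^2\ge c\Lambda\varepsilon^{-1/r}\ge c\Lambda\varepsilon^{-1/\alpha}$. So $k$ is bounded below by a constant multiple of each of the two terms.
\end{proof}

For the final state, an optimal choice is thus $S=N$, that is, as many substeps per step as there are steps. For the trajectory, $S=\lceil N^{1/r}\rceil$ suffices. Neither choice depends on the stiffness. When $r=1$ the factor $\varepsilon^{-1/2}$ in \eqref{usual} becomes $\varepsilon^{-1/4}$. When $r=2$ the factor $\varepsilon^{-1/4}$ becomes $\varepsilon^{-1/8}$ for the final state and $\varepsilon^{-1/6}$ for the trajectory. The total cost is of smaller order than \eqref{usual} when $\varepsilon$ is small and $\Lambda\gg\varepsilon^{-1/r}$.

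\section{Conclusions}

On the class of Assumption~\ref{ass}, recycling raises the order in the number of Krylov steps from $r$ to $2r$ at the final time, and to $r+1$ along the trajectory. One subspace of dimension $O(1+\sqrt{\Lambda/N})$ per step is enough, and its error need not be assumed negligible. No deterministic algorithm improves the resulting worst-case cost by more than a constant factor.

The results count products and function values in exact arithmetic. We have not optimised the constants or tested the scheme numerically. The lower bound uses matrices of large dimension that are accessible only through products, so it does not cover preconditioners or fast solvers that exploit structure. The bounds on $F$ must be uniform in $d$. For a bounded pointwise reaction term with bounded first derivatives this holds with $r=1$ in a discrete $L^2$ norm, whereas for larger $r$ it is a real restriction. We have not determined the complexity for randomised algorithms or for analytic nonlinearities.

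\appendix
\section{Approximating the solution and its adjoint}
\label{app}

We prove Lemma~\ref{lem:approx} by standard smoothing arguments. Let $\sigma(t)=\min(t,1-t)$. The definition of the mesh gives
\begin{equation}
\sigma(t)\asymp\nu_nh_n\qquad(t\in I_n,\ \nu_n\ge2).
\label{sigma}
\end{equation}
We say that $g$ is \emph{$k$-regular} if $\|g^{(j)}(t)\|\le C\sigma(t)^{-j}$ for $0\le j\le k$ and $0<t<1$.

\begin{lemma}
\label{lem:reg}
The functions $u$ and $f$ are $r$-regular, and $J^\top Z$ is $(r-1)$-regular.
\end{lemma}

\begin{proof}
If $y'+Ay=g$, then
\[
y(t)=e^{-tA}y(0)+t\int_0^1e^{-t(1-\theta)A}g(t\theta)\,d\theta .
\]
Let $\vartheta=t\,d/dt$. The matrices $\vartheta^je^{-tA}$ are uniformly bounded, so Leibniz' rule gives
\begin{equation}
\|\vartheta^ky(t)\|\le C\|y(0)\|+C\sum_{j\le k}\int_0^t\|\vartheta^jg(s)\|\,ds .
\label{theta}
\end{equation}
Take $y=u$ and $g=f$. Both are bounded. If $\vartheta^ju$ is bounded for $j<k\le r$, then $\vartheta^jf$ is bounded for $j<k$ and $\vartheta^kf=J\vartheta^ku+O(1)$. Gronwall's inequality in \eqref{theta} then bounds $\vartheta^ku$. Since $t^k(d/dt)^k$ is a polynomial of degree $k$ in $\vartheta$, it follows that $u$ and $f$ are $r$-regular. By the chain rule $J$ is $(r-1)$-regular.

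Next take $y(t)=Z(1-t)$, with $A^\top$ in place of $A$ and $g=\tilde Jy$, where $\tilde J(t)=J(1-t)^\top$. The bounds just proved give $\|J^{(j)}(t)\|\le Ct^{-j}$, so $\|\vartheta^j\tilde J(t)\|\le C(1-t)^{-j}$ for $j\le r-1$. These bounds increase with $t$. Induction and Gronwall's inequality in \eqref{theta} therefore give $\|\vartheta^ky(t)\|\le C(1-t)^{-k}$ for $k\le r-1$. As $t(1-t)\ge\sigma(t)/2$, the function $Z$ is $(r-1)$-regular, and so is $J^\top Z$.
\end{proof}

\begin{lemma}
\label{lem:gain}
Let $0\le k\le r$ and $y'+Ay=g$, where $\|y(0)\|\le C$ and $g$ is $k$-regular. For each $n$ there is $P\in\PP_{k+1}$ with
\[
\max_{I_n^*}\|y-P\|+\frac1{h_n}\int_{I_n^*}\|y-P\|_+\,dt\le C\nu_n^{-k-1}.
\]
If $\nu_n\le2$ one may take $P=0$. The same holds with $A^\top$ in place of $A$.
\end{lemma}

\begin{proof}
Put $h=h_n$. Variation of constants and \eqref{smooth} give $\|y(t)\|\le C$ and $\|y(t)\|_+\le C(1+\sqrt{h/t})$. This settles the case $\nu_n\le2$.

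Let $\nu_n\ge3$. Write $I_n^*=[a,a']$ and $\delta=\min_{I_n^*}\sigma\asymp\nu_nh$. Take a smooth cutoff $\chi$ that vanishes for $t\le a-\delta/2$, equals one for $t\ge a-\delta/4$, and satisfies $|\chi^{(j)}|\le C\delta^{-j}$. Extend $\chi g$ by zero to $t<0$, and write $y=y_1+y_2$ with
\[
y_2(t)=\int_{-\infty}^te^{-(t-s)A}(\chi g)(s)\,ds .
\]
The function $y_1$ is bounded and solves the homogeneous equation after time $a-\delta/4$. Hence $\|y_1^{(k+1)}\|_+\le C\delta^{-k-1}$ on $I_n^*$. Its Taylor polynomial of degree $k$ has error at most $C\nu_n^{-k-1}$ in $\|\cdot\|_+$.

For $y_2$ we have
\[
y_2^{(k)}(t)=\int_{-\infty}^te^{-(t-s)A}(\chi g)^{(k)}(s)\,ds,\qquad
\|(\chi g)^{(k)}(s)\|\le C\delta^{-k}\quad(s\le a').
\]
Split this integral at $s=a-h$, and apply \eqref{smooth} for $t\in I_n^*$. The part over $s>a-h$ is at most $Ch\delta^{-k}$ in $\|\cdot\|_+$. The second derivative of the other part is, in the same norm, at most
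\[
C\delta^{-k}\int_h^\infty v^{-2}\,dv=C\delta^{-k}/h .
\]
So $y_2^{(k)}$ is within $Ch\delta^{-k}$ of an affine function on $I_n^*$. Integrating $k$ times shows that $y_2$ is within $Ch^{k+1}\delta^{-k}$ of $\PP_{k+1}$ in $\|\cdot\|_+$. This is at most $C\nu_n^{-k-1}$ because $\delta\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Part (a) follows from Lemma~\ref{lem:reg} and \eqref{sigma}. The bounds for $f$ and $J^\top Z$ in (b) follow from Lemma~\ref{lem:reg}, by Taylor's theorem if $\nu_n\ge3$ and by boundedness otherwise. The bound for $u$ is Lemma~\ref{lem:gain} with $k=r$. Since the mesh is symmetric under $t\mapsto1-t$, part (c) is Lemma~\ref{lem:gain} with $k=r-1$, applied to $Z(1-t)$.
\end{proof}

\end{document}
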